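\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\overline{x}}

\begin{document}
\title{A Short Analysis of Cooperative Stochastic Approximation
with Sampled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Wei, Haskell, and Zhao for
inexact cooperative stochastic approximation (CSA) in semi-infinite
programming (SIP). First, one regret inequality yields their general
bounds, for convex and strongly convex problems together, with equal or
smaller constants. Then, the same inequality at a second point yields the
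$\mathcal{O}(1/\sqrt{N})$ and $\mathcal{O}(1/N)$ rates for both of their
sampling schemes, with no change of parameters. Their numerical constants
for the expected constraint violation hold for all large $N$. An example
shows that these constants cannot hold for every $N$, as was originally
stated.
\end{abstract}

\section{Introduction}

In this paper, we simplify the convergence analysis of the SIP algorithm of
Wei, Haskell, and Zhao \cite{whz}. The algorithm tests each iterate against
one approximately most violated constraint. If the iterate passes, it is
accepted and a subgradient step is taken on the objective. Otherwise, the
step is taken on that constraint. The output is an average of the accepted
iterates. The main theorem of \cite{whz} is a general error bound for this
average (Theorem 3.2 there, with its strongly convex version, Theorem 3.6).
Convergence rates for two random sampling schemes are then deduced from it
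(Theorems 4.3, 4.4, 4.10, and 4.11).

\subsection{Previous work}

Three lines of work are relevant here.

\textit{Cooperative stochastic approximation}: The analysis in \cite{whz}
follows Lan and Zhou \cite{lan}. It shows that either half of the iterates
are accepted or the output is superoptimal, and it is carried out twice,
through seven auxiliary statements. Fixed sampling is then analyzed by
scenario theory \cite{esf}, and adaptive sampling by a variational problem
over measures. The last step averages the expected sampling errors over the
accepted iterates, although acceptance depends on those same errors. Basu
and Nandy \cite{basu} raised a related objection to \cite{lan}, in the
setting of expectation constraints. Our comments concern the December 2018
text \cite{whz}; we have not consulted the later article \cite{whz2}.

\textit{Switching subgradient methods}: The switching rule is due to Polyak
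\cite{polyak}. The shortest analysis we know is that of Bayandina et al.\
\cite[Theorem 1]{bay}, for exact constraint values and a constant
tolerance. We take from it the way of removing the rejected iterates from a
telescoped sum, which is the core of our proof of the general bound. That
paper treats strong convexity by restarts, under Slater's condition. We use
instead the linear weights of Lacoste-Julien, Schmidt, and Bach \cite{lsb},
which were applied to switching methods in \cite{ma,jia}. Grimmer and Li
\cite{gl} evaluate a switching recursion at two points, the optimum and a
Slater point. Our second point solves a relaxed problem, so it always exists.

\textit{Exponential weights}: The normalizing constant of a Gibbs density
can be bounded by shrinking the domain toward a maximizer, as in Blum and
Kalai \cite{bk}. In \cite{whz}, this is done with an inscribed ball.

\subsection{Contributions}

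Our contributions are the following:
\begin{enumerate}
\item We prove the general error bounds of \cite{whz} in full. After the
objective is rescaled, both cases reduce to the single inequality
(\ref{key}). It shows at once that the output exists, bounds its optimality
gap, and bounds the accepted weight from below. No dichotomy, restart, or
constraint qualification is used.
\item We obtain all four sampling rates from one proposition, which allows
acceptance to depend on the errors. Each scheme then needs only an
elementary tail estimate, in place of the scenario theory and the
variational problem.
\item We show that the bounds on the expected violation in \cite{whz} are
false as stated, that is, with the constants $14$ and $9$ for every $N$. We
prove them for every $N$ with a constant depending on the problem, and with
$14$ and $9$ for all large $N$.
\end{enumerate}
Section \ref{prelim} fixes the setting. Sections \ref{general} and
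\ref{sampling} state the results, and Section \ref{proofs} collects their
proofs. Section \ref{example} gives the counterexample, and Section
\ref{conclusion} concludes.

\paragraph*{Notation}
The norm $\|\cdot\|$ is Euclidean, $u_{+}:=\max\{u,0\}$, and
$\mathbf{1}\{\cdot\}$ is an indicator. Except in Section \ref{example}, the
symbols $\mathcal{O}$ and $o$ refer to $N\to\infty$ with the problem fixed.

\section{Preliminaries}\label{prelim}

The problem data are those of \cite{whz}:
\begin{description}
\item[A1] $\X\subset\mathbb{R}^{n}$ is convex and compact;
\item[A2] $f:\X\to\mathbb{R}$ is convex and $L_{f}$-Lipschitz;
\item[A3] $\Delta\subset\mathbb{R}^{d}$ is compact;
\item[A4] $g(\cdot,\delta)$ is convex and $L_{g,\X}$-Lipschitz on $\X$ for
each $\delta\in\Delta$;
\item[A5] $g(x,\cdot)$ is $L_{g,\Delta}$-Lipschitz on $\Delta$ for each
$x\in\X$.
\end{description}
The function $G(x):=\max_{\delta\in\Delta}g(x,\delta)$ is convex and
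$L_{g,\X}$-Lipschitz. We suppose that the problem
\[
\min\{f(x):x\in\X,\ G(x)\le0\}
\]
has a solution $x^{*}$. As in \cite{whz}, the selected subgradients $f'(x)$
and $g'(x,\delta)$ have norms at most $L_{f}$ and $L_{g,\X}$. In
probabilistic statements, all selections are measurable.

Let $\omega$ be continuously differentiable and $1$-strongly convex on $\X$,
and put
\begin{gather*}
V(x,z):=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle,\qquad
D_{\X}^{2}:=\max_{x,z\in\X}V(x,z),\\
P_{x}(y):=\arg\min_{z\in\X}\{\langle y,z\rangle+V(x,z)\}.
\end{gather*}
We need one standard fact \cite[Lemma 2.1]{njls}, and we recall its proof.

\begin{lem}\label{prox}
For $x,z\in\X$ and $y\in\mathbb{R}^{n}$, we have
$\langle y,x-z\rangle\le V(x,z)-V(P_{x}(y),z)+\frac12\|y\|^{2}$.
\end{lem}
\begin{proof}
The optimality condition for $u=P_{x}(y)$ gives
\[
\langle y,u-z\rangle\le\langle\nabla\omega(u)-\nabla\omega(x),z-u\rangle
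=V(x,z)-V(u,z)-V(x,u).
\]
Add $\langle y,x-u\rangle\le\frac12\|y\|^{2}+\frac12\|x-u\|^{2}
\le\frac12\|y\|^{2}+V(x,u)$.
\end{proof}

\section{General Error Bounds}\label{general}

Inexact CSA starts from $x_{1}\in\X$. At iteration $k=1,\ldots,N$, it picks
some $\delta_{k}\in\Delta$, with error
$e_{k}:=G(x_{k})-g(x_{k},\delta_{k})\ge0$. We call the iteration
\emph{accepted} if $g(x_{k},\delta_{k})\le\eta_{k}$, and \emph{rejected}
otherwise. The update is
\[
x_{k+1}=P_{x_{k}}(\gamma_{k}h_{k}),\qquad
h_{k}=\begin{cases}f'(x_{k})&\text{if $k$ is accepted},\\
g'(x_{k},\delta_{k})&\text{if $k$ is rejected}.\end{cases}
\]
Let $I:=\{s,\ldots,N\}$, and let $\B$ be the set of accepted $k\in I$. Given
positive weights with $\sum_{k\in I}w_{k}=1$, the output is
\[
\xb:=\frac1W\sum_{k\in\B}w_{k}x_{k},\qquad
\text{where }W:=\sum_{k\in\B}w_{k}.
\]

For convex problems, the parameter policy of \cite{whz} is
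\begin{equation}
\epsilon_{k}=\frac{(L_{f}+L_{g,\X})D_{\X}}{\sqrt k},\quad
\eta_{k}=6\epsilon_{k},\quad
\gamma_{k}=\frac{D_{\X}}{(L_{f}+L_{g,\X})\sqrt k},\quad
s=\Big\lceil\frac N2\Big\rceil,\quad w_{k}\propto\frac1{\sqrt k}.
\tag{P1}\label{P1}
\end{equation}
The second policy is used only under the next assumption.

\begin{assumption}
The functions $f$ and $g(\cdot,\delta)$, $\delta\in\Delta$, are strongly
convex with parameters $\mu_{f}>0$ and $\mu_{g}>0$, respectively, and
$V(x,z)\le\frac L2\|x-z\|^{2}$ for all $x,z\in\X$.
\end{assumption}

Let $\Lambda:=\max\{L_{f}^{2}/\mu_{f}^{2},\,L_{g,\X}^{2}/\mu_{g}^{2}\}$. Put
$\mu_{k}:=\mu_{f}$ for accepted $k$ and $\mu_{k}:=\mu_{g}$ for rejected $k$.
The policy is
\begin{equation}
\epsilon_{k}=\frac{L\Lambda\max\{\mu_{f},\mu_{g}\}}{N},\quad
\eta_{k}=8\epsilon_{k},\quad
\gamma_{k}=\frac{2L}{\mu_{k}(k+1)},\quad s=1,\quad w_{k}\propto k.
\tag{P2}\label{P2}
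\end{equation}
(The recursively defined weights of \cite{whz} equal $Lk/\mu_{f}$ on $\B$,
so the output is the same.) We write $\epsilon:=\epsilon_{N}$ for the target
accuracy, which has order $1/\sqrt N$ under (\ref{P1}) and $1/N$ under
(\ref{P2}). For both policies and all $k\in I$,
\[
\epsilon\le\epsilon_{k}\le\epsilon_{s}\le\sqrt2\,\epsilon
\qquad\text{and}\qquad6\epsilon\le\eta_{k}\le\eta_{s}.
\]

\begin{thm}\label{main}
Suppose policy (\ref{P1}) or (\ref{P2}) is used. For every $N\ge1$ and every
choice of the $\delta_{k}$, the set $\B$ is nonempty,
\begin{equation}
f(\xb)-f(x^{*})\le
\begin{cases}3\epsilon&\text{under (\ref{P1})},\\
2L\Lambda\mu_{f}/(N+1)&\text{under (\ref{P2})},\end{cases}\label{gap}
\end{equation}
and
\begin{equation}
G(\xb)\le\eta_{s}+\frac1W\sum_{k\in\B}w_{k}e_{k}.\label{viol}
\end{equation}
\end{thm}

\begin{rem}
This contains Theorems 3.2 and 3.6 of \cite{whz}. Those have $6\epsilon$ and
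$8L\Lambda\max\{\mu_{f},\mu_{g}\}/(N+1)$ in (\ref{gap}). In (\ref{viol}) they
have the same error term, and $12\epsilon$ and $8\epsilon$ where we have
$\eta_{s}\le6\sqrt2\,\epsilon$ and $\eta_{s}=8\epsilon$.
\end{rem}

\section{Random Constraint Sampling}\label{sampling}

Now $\delta_{k}$ maximizes $g(x_{k},\cdot)$ over $M_{k}\ge1$ samples, which
are i.i.d.\ given the history $\mathcal{F}_{k-1}$ of the earlier iterations.
The bound (\ref{gap}) holds on every run, so only the violation remains to be
estimated. For the two schemes below, \cite{whz} asserts that
\begin{equation}
\E\,G(\xb)\le14\epsilon\ \text{ under (\ref{P1})},\qquad
\E\,G(\xb)\le9\epsilon\ \text{ under (\ref{P2})}.\label{claim}
\end{equation}
We take all expectations over the whole run.

A sampling scheme enters our analysis only through a \emph{tail bound}. This
is a deterministic function $p$, which may depend on $N$, such that
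$\mathbb{P}(e_{k}>t\mid\mathcal{F}_{k-1})\le p(t)$ for all $t>0$ and
$k\in I$. Let $\lambda:=1$ under (\ref{P1}) and $\lambda:=\mu_{g}/\mu_{f}$
under (\ref{P2}), and define
\[
H:=\max\{\lambda L_{f},L_{g,\X}\}\operatorname{diam}\X,\qquad
a:=\epsilon_{s}/2,\qquad\tau:=\eta_{s}+a.
\]
Thus $\tau<9.2\epsilon$ under (\ref{P1}), and $\tau=8.5\epsilon$ under
(\ref{P2}).

\begin{prop}\label{random}
Suppose $p$ is a tail bound. Under either policy, for every $N\ge1$,
\begin{equation}
\E\,G(\xb)_{+}\le\tau+p(a)\big(13\epsilon+2Hp(a)\big)
\Big(2+\frac H{3\epsilon}\Big).\label{finite}
\end{equation}
If $p(a)=\mathcal{O}(\epsilon)$, and $p(t)=o(\epsilon)$ for each fixed $t>0$,
then
\begin{equation}
\E\,G(\xb)_{+}\le\tau+o(\epsilon).\label{asym}
\end{equation}
\end{prop}

\subsection{Fixed Sampling}

Here every sample is drawn from one distribution $Q$ on $\Delta$.

\begin{assumption}\label{balls}
For some strictly increasing $\varphi:\mathbb{R}_{+}\to[0,1]$, every open
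ball of radius $u$ in the metric space $\Delta$ has $Q$-measure at least
$\varphi(u)$.
\end{assumption}

This is Assumption 4.1 of \cite{whz}. Its balls are read relative to
$\Delta$, as they must be for $Q$ to have full support when, for instance,
$\Delta$ is finite. Choose numbers $\underline M<\overline M$ with
$\underline M\le g\le\overline M$. The sample sizes of \cite{whz} are
positive integers satisfying
\begin{equation}
M_{k}\ge\frac{\ln\big(\epsilon_{k}/(2(\overline M-\underline M))\big)}
{\ln q(\epsilon_{k}/2)},\qquad
\text{where }q(t):=1-\varphi(t/L_{g,\Delta}).\label{size}
\end{equation}

\begin{thm}\label{fixed}
Suppose Assumption \ref{balls} and (\ref{size}) hold. Under either policy,
$p(t)=\max_{k\in I}q(t)^{M_{k}}$ is a tail bound,
$p(a)\le\epsilon/(\overline M-\underline M)$, and (\ref{asym}) holds. In
particular, $\E\,G(\xb)_{+}=\mathcal{O}(\epsilon)$, and (\ref{claim}) holds
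for all large $N$.
\end{thm}

\subsection{Adaptive Sampling}

Here the samples at iteration $k$ have density proportional to
$\exp(g(x_{k},\delta)/\kappa_{k})$ on $\Delta$, where
\[
\kappa_{k}:=\min\Big\{\frac{\epsilon_{k}}{2C},
\Big(\frac{\epsilon_{k}}{2d}\Big)^{2},1\Big\}.
\]
A particular constant $C>0$, determined by $\Delta$ and $L_{g,\Delta}$, is
prescribed in \cite{whz}. Its value plays no role below.

\begin{assumption}\label{body}
The set $\Delta$ is convex and has positive volume.
\end{assumption}

\begin{thm}\label{adaptive}
Suppose Assumption \ref{body} holds, and let
$D_{\Delta}:=\operatorname{diam}\Delta$. Under either policy, and for any
$M_{k}\ge1$,
\[
p(t)=\max_{k\in I}\ \kappa_{k}^{-d}\exp(L_{g,\Delta}D_{\Delta}-t/\kappa_{k})
\]
is a tail bound, and (\ref{asym}) holds. In particular,
$\E\,G(\xb)_{+}=\mathcal{O}(\epsilon)$, and (\ref{claim}) holds for all
large $N$.
\end{thm}

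\begin{rem}\label{allN}
The restriction to large $N$ cannot be dropped (Section \ref{example}), but
a change of parameters removes it. Indeed, (\ref{claim}) holds whenever
$p(a)\le\epsilon/(20H)$. If $H\le6\epsilon$, this follows from $G\le H$.
Otherwise, the last term of (\ref{finite}) is at most
$\frac{\epsilon}{20H}\cdot13.1\epsilon\cdot\frac{2H}{3\epsilon}<\epsilon/2$.
For fixed sampling it thus suffices to choose
$\overline M-\underline M\ge20H$, which only alters a constant inside the
logarithm in (\ref{size}). For adaptive sampling it suffices to take the
$\kappa_{k}$ small enough.
\end{rem}

\section{Proofs of Main Results}\label{proofs}

\subsection{General Error Bounds}

Let $\ell_{k}:=\lambda f$ for accepted $k$, and
$\ell_{k}:=g(\cdot,\delta_{k})$ for rejected $k$. Then CSA is mirror descent
on the losses $\ell_{k}$, and the factor $\lambda$ makes its step-sizes
independent of acceptance. Put $r_{k}(z):=\ell_{k}(x_{k})-\ell_{k}(z)$. Let
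$\rho:=3\epsilon$ under (\ref{P1}) and $\rho:=2L\Lambda\mu_{g}/(N+1)$ under
(\ref{P2}), so that $\rho\le3\epsilon$ in both cases. The usual regret bound
reads as follows.

\begin{lem}\label{regret}
For every $z\in\X$, we have $\sum_{k\in I}w_{k}r_{k}(z)\le\rho$.
\end{lem}
\begin{proof}
Write $V_{k}:=V(x_{k},z)$. Under (\ref{P1}), we have
$\gamma_{k}\|h_{k}\|^{2}\le\epsilon_{k}$, so Lemma \ref{prox} and convexity
give
\[
\gamma_{k}r_{k}(z)\le V_{k}-V_{k+1}+\gamma_{k}\epsilon_{k}/2.
\]
Sum over $I$ and divide by
$\sum_{k\in I}\gamma_{k}\ge N\gamma_{N}/2=D_{\X}^{2}/(2\epsilon)$. The
resulting bound is $2\epsilon+\epsilon_{s}/2\le3\epsilon$.

Under (\ref{P2}), we have
$\gamma_{k}h_{k}=\frac{2L}{\mu_{g}(k+1)}\ell_{k}'(x_{k})$ and
$\|\ell_{k}'(x_{k})\|^{2}\le\mu_{g}^{2}\Lambda$. Each $\ell_{k}$ is
$\mu_{g}$-strongly convex, so
$\langle\ell_{k}'(x_{k}),x_{k}-z\rangle\ge r_{k}(z)+\mu_{g}V_{k}/L$. Lemma
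\ref{prox}, multiplied by $\mu_{g}k(k+1)/(2L)$, now gives
\[
k\,r_{k}(z)\le\frac{\mu_{g}}{2L}\big[(k-1)kV_{k}-k(k+1)V_{k+1}\big]
+L\Lambda\mu_{g}.
\]
Sum over $k=1,\ldots,N$ and divide by $N(N+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A rejected $k\in I$ has $r_{k}(x^{*})\ge g(x_{k},\delta_{k})>6\epsilon$.
Hence Lemma \ref{regret} gives
\[
\sum_{k\in\B}w_{k}r_{k}(x^{*})+6\epsilon(1-W)\le\rho.
\]
Since $\rho<6\epsilon$, the set $\B$ cannot be empty. Dividing by $W$ and
using the convexity of $f$, we get
\begin{equation}
\lambda\big(f(\xb)-f(x^{*})\big)+\frac{6\epsilon-\rho}{W}\le6\epsilon.
\label{key}
\end{equation}
As $W\le1$, this implies $f(\xb)-f(x^{*})\le\rho/\lambda$, which is
(\ref{gap}). Finally, $G(x_{k})\le\eta_{s}+e_{k}$ for $k\in\B$, and the
convexity of $G$ gives (\ref{viol}).
\end{proof}

\subsection{CSA with Random Errors}

The accepted weight $W$ is random, but (\ref{key}) and $\rho\le3\epsilon$
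bound it on every run:
\begin{equation}
\frac1W\le2+\frac{\lambda(f(x^{*})-f(\xb))}{3\epsilon}
\le2+\frac H{3\epsilon}.\label{weight}
\end{equation}
It remains to see that an inaccurate test usually does little harm, because
the iterates are nearly feasible on average.

\begin{proof}[Proof of Proposition \ref{random}]
Let $z$ minimize $f$ over the compact set $\{x\in\X:G(x)\le\tau\}$, which
contains $x^{*}$. For every $k\in I$,
\begin{equation}
G(x_{k})_{+}\le r_{k}(z)+\tau+a+2H\,\mathbf{1}\{e_{k}>a\}.\label{point}
\end{equation}
If $e_{k}>a$, this holds because $G_{+}\le H$ and $r_{k}(z)\ge-H$. If
$e_{k}\le a$ and $k$ is accepted, then $G(x_{k})\le\tau$, and so
$r_{k}(z)\ge0$ by the choice of $z$. If $e_{k}\le a$ and $k$ is rejected,
then $0<G(x_{k})\le g(x_{k},\delta_{k})+a\le r_{k}(z)+\tau+a$.

Since $\rho+\tau+a\le13\epsilon$, Lemma \ref{regret} and (\ref{point}) give
$\E\sum_{k\in I}w_{k}G(x_{k})_{+}\le13\epsilon+2Hp(a)$. For $t>0$, put
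\[
Z_{t}:=\sum_{k\in I}w_{k}G(x_{k})_{+}\mathbf{1}\{e_{k}>t\}.
\]
The weights are deterministic and $x_{k}$ is $\mathcal{F}_{k-1}$-measurable,
so
\begin{equation}
\E Z_{t}\le p(t)\big(13\epsilon+2Hp(a)\big).\label{EZ}
\end{equation}
If $k\in\B$ and $e_{k}\le t$, then $G(x_{k})\le\eta_{s}+t$. By convexity,
therefore,
\begin{equation}
G(\xb)_{+}\le\eta_{s}+t+Z_{t}/W.\label{split}
\end{equation}
Taking $t=a$ and using (\ref{weight}) and (\ref{EZ}) proves (\ref{finite}).

To prove (\ref{asym}), fix $\theta>0$. The function $G$ is positive on the
compact set $\{x\in\X:\lambda(f(x^{*})-f(x))\ge\theta\}$, so there is $t>0$,
independent of $N$, with $G>3t$ on this set. Let $N$ be so large that
$\eta_{s}\le t$ and $3\epsilon\le\theta$. If $G(\xb)\le3t$, then
(\ref{weight}) gives $1/W\le\theta/\epsilon$, and we use (\ref{split}) at
level $a$. If $G(\xb)>3t$, then $\eta_{s}+t\le\frac23G(\xb)$, and
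(\ref{split}) at level $t$ gives $G(\xb)\le3Z_{t}/W$. In both cases,
\[
G(\xb)_{+}\le\tau+\frac\theta\epsilon Z_{a}+\Big(6+\frac H\epsilon\Big)Z_{t}.
\]
By (\ref{EZ}) and the hypotheses, $\E Z_{t}=o(\epsilon^{2})$ and
$\E Z_{a}\le c\epsilon^{2}$, where $c$ does not depend on $\theta$ or $N$.
Thus $\E\,G(\xb)_{+}\le\tau+c\theta\epsilon+o(\epsilon)$, and $\theta$ was
arbitrary.
\end{proof}

\subsection{The Two Sampling Schemes}

\begin{proof}[Proof of Theorem \ref{fixed}]
If $e_{k}>t$, then all $M_{k}$ samples miss the ball of radius
$t/L_{g,\Delta}$ around a maximizer of $g(x_{k},\cdot)$. This has
conditional probability at most $q(t)^{M_{k}}$, so $p$ is a tail bound. For
$t>0$, the function $q$ is strictly decreasing with values in $(0,1)$. Since
$a\ge\epsilon_{k}/2$, condition (\ref{size}) gives
$p(a)\le\epsilon/(\overline M-\underline M)$. For fixed $t>0$, write
$q(t)=q(t/2)^{\nu}$ with $\nu>1$. Once $a\le t/2$, we have
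$p(t)=p(t/2)^{\nu}\le p(a)^{\nu}=o(\epsilon)$. Proposition \ref{random}
applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Write $x=x_{k}$ and $\kappa=\kappa_{k}\in(0,1]$, and let $\delta^{*}$
maximize $g(x,\cdot)$. The set $(1-\kappa)\delta^{*}+\kappa\Delta$ lies in
$\Delta$ and has volume $\kappa^{d}\operatorname{vol}\Delta$. On this set,
$g(x,\cdot)\ge G(x)-\kappa L_{g,\Delta}D_{\Delta}$. Considering the first
sample alone, we obtain
\[
\mathbb{P}(e_{k}>t\mid\mathcal{F}_{k-1})
\le\frac{e^{(G(x)-t)/\kappa}\operatorname{vol}\Delta}
{\int_{\Delta}e^{g(x,\delta)/\kappa}\,d\delta}
\le\kappa^{-d}\exp(L_{g,\Delta}D_{\Delta}-t/\kappa).
\]
For large $N$, we have $\kappa_{k}=(\epsilon_{k}/(2d))^{2}$ for all $k\in I$.
Hence
\[
p(a)\le(2d/\epsilon)^{2d}\exp(L_{g,\Delta}D_{\Delta}-d^{2}/\epsilon)
=o(\epsilon).
\]
Also $p(t)\le p(a)$ once $a\le t$. Proposition \ref{random} applies.
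\end{proof}

\section{A Counterexample}\label{example}

This section is not needed for the proofs above. It shows that (\ref{claim})
cannot be proved for every $N$. The reason is that, when the objective is
steep, rare false acceptances outweigh all the constraint steps.

\begin{prop}
Fix $\epsilon\in(0,1)$, either policy, and either sampling scheme with its
smallest admissible sample sizes. There are problems, one for each large $N$,
which satisfy all the assumptions above, have $\epsilon_{N}=\epsilon$, and
give $\E\,G(\xb)\to1$ as $N\to\infty$.
\end{prop}

\begin{proof}
Let $\X=[0,1]$, $\Delta=[0,2]$, $\omega(x)=x^{2}/2$, and, for $A>2$,
\[
f(x)=x^{2}-Ax,\qquad g(x,\delta)=x^{2}-\delta.
\]
Then $G(x)=x^{2}$ and $x^{*}=0$. The constants are $L_{f}=A$,
$L_{g,\X}=\mu_{f}=\mu_{g}=2$, $L_{g,\Delta}=L=1$, and $D_{\X}^{2}=1/2$. To
get $\epsilon_{N}=\epsilon$, take $A=\epsilon\sqrt{2N}-2$ under (\ref{P1})
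and $A=\sqrt{2\epsilon N}$ under (\ref{P2}). The step-sizes are then
$1/(2\epsilon\sqrt{Nk})$ and $1/(k+1)$, respectively. In both cases,
\[
\gamma_{k}\ge\frac1{2N}\ \text{ and }\ w_{k}\le\frac3N\ \text{ for }k\in I,
\qquad\sum_{k\in I}\gamma_{k}=\mathcal{O}(\ln N).
\]
For fixed sampling, let $Q$ be uniform, $\varphi(u)=u/(2+2u)$,
$\underline M=-2$, and $\overline M=1$. For adaptive sampling, $M_{k}=1$ and
the density is proportional to $e^{-\delta/\kappa_{k}}$.

In both schemes, $\delta_{k}$ is the smallest sample and is independent of
the past. The indicator $\xi_{k}:=\mathbf{1}\{\delta_{k}\ge1\}$ has mean
$2^{-M_{k}}$ or $1/(1+e^{1/\kappa_{k}})$, respectively. For $k\in I$, we have
$\epsilon\le\epsilon_{k}\le\sqrt2\,\epsilon$, so this mean is at least some
$\alpha>0$ independent of $k$ and $N$. If $\xi_{k}=1$, then
$g(x_{k},\delta_{k})\le0$ and $k$ is accepted.

Put $y_{k}:=1-x_{k}\in[0,1]$ and $b:=(A-2)/(2N)$, so that $b\in(0,1)$ has
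order $1/\sqrt N$. An accepted step gives
$y_{k+1}\le(y_{k}-b)_{+}\le(1-b)y_{k}$, and a rejected step gives
$y_{k+1}\le y_{k}+2\gamma_{k}$. Hence
$y_{k+1}\le(1-b\xi_{k})y_{k}+2\gamma_{k}$ for all $k\in I$. Taking
expectations and summing yields
\[
\alpha b\sum_{k\in I}\E y_{k}\le1+2\sum_{k\in I}\gamma_{k},
\qquad\text{so}\qquad
\E\sum_{k\in I}w_{k}y_{k}=\mathcal{O}\Big(\frac{\ln N}{\sqrt N}\Big).
\]
Moreover, $W\ge\sum_{k\in I}w_{k}\xi_{k}$, and this sum has mean at least
$\alpha$ and variance at most $3/N$. By Chebyshev's inequality,
$\mathbb{P}(W<\alpha/2)\le12/(\alpha^{2}N)$. Therefore
\[
\E[1-\xb]\le\frac2\alpha\,\E\sum_{k\in I}w_{k}y_{k}+\frac{12}{\alpha^{2}N}
\longrightarrow0,
\]
and $\E\,G(\xb)=\E\,\xb^{2}\to1$.
\end{proof}

With $\epsilon=1/20$, the bounds in (\ref{claim}) are $0.7$ and $0.45$. Thus
the violation bounds in Theorems 4.3, 4.4, 4.10, and 4.11 of \cite{whz} fail
for some problem and some $N$. Versions conditional on $\B$ or on the iterates
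fail too, since they would imply (\ref{claim}). As $\epsilon$ is arbitrary, no
other absolute constants can replace $14$ and $9$. Theorems \ref{fixed} and
\ref{adaptive} are not contradicted, because here the problem varies with $N$.

\section{Conclusion}\label{conclusion}

In this work, we derived the convergence theory of inexact CSA from the
regret bound for mirror descent. At the optimal solution, that bound gives
the general error bounds of \cite{whz} and controls the accepted weight. At
the solution of a relaxed problem, it controls the average violation of all
the iterates, and the $\mathcal{O}(1/\sqrt N)$ and $\mathcal{O}(1/N)$ rates
for both sampling schemes follow. The one part of the original convergence
theorems that we do not recover is (\ref{claim}) for every $N$. That statement
is false, and Remark \ref{allN} restores it by a change of parameters.

\begin{thebibliography}{99}

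\bibitem{basu} K.~Basu and P.~Nandy. Optimal convergence for stochastic
optimization with multiple expectation constraints. arXiv:1906.03401, 2019.

\bibitem{bay} A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and
A.~Titov. Mirror descent and convex optimization problems with non-smooth
inequality constraints. arXiv:1710.06612, 2017.

\bibitem{bk} A.~Blum and A.~Kalai. Universal portfolios with and without
transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem{gl} B.~Grimmer and D.~Li. Some primal-dual theory for subgradient
methods for strongly convex optimization. arXiv:2305.17323, 2023.

\bibitem{jia} Z.~Jia and B.~Grimmer. First-order methods for nonsmooth
nonconvex functional constrained optimization with or without Slater points.
arXiv:2212.00927, 2022.

\bibitem{lsb} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach
to obtaining an $O(1/t)$ convergence rate for the projected stochastic
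subgradient method. arXiv:1212.2002, 2012.

\bibitem{lan} G.~Lan and Z.~Zhou. Algorithms for stochastic optimization with
expectation constraints. arXiv:1604.03887, 2016.

\bibitem{ma} R.~Ma, Q.~Lin, and T.~Yang. Quadratically regularized
subgradient methods for weakly convex optimization with weakly convex
constraints. arXiv:1908.01871, 2019.

\bibitem{esf} P.~Mohajerin Esfahani, T.~Sutter, and J.~Lygeros. Performance
bounds for the scenario approach and an extension to a class of non-convex
programs. \emph{IEEE Transactions on Automatic Control}, 60(1):46--58, 2015.

\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming. \emph{SIAM
Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{polyak} B.~T.~Polyak. A general method of solving extremum problems.
\emph{Soviet Mathematics Doklady}, 8:593--597, 1967.

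\bibitem{whz} B.~Wei, W.~B.~Haskell, and S.~Zhao. Corporative stochastic
approximation with random constraint sampling for semi-infinite programming.
arXiv:1812.09017, December 2018.

\bibitem{whz2} B.~Wei, W.~B.~Haskell, and S.~Zhao. The CoMirror algorithm
with random constraint sampling for convex semi-infinite programming.
\emph{Annals of Operations Research}, 295, 2020.

\end{thebibliography}
\end{document}
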